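# Convergence Error under Link Addition in Undirected Leader-Follower Systems: A Logarithmic Sobolev Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a leader-follower system with symmetric weighted averaging, adding links never lowers an eigenvalue of the grounded Laplacian. We ask whether it can nevertheless increase the convergence error at a finite time, and by how much. The error is the $p$-th power of the $\ell^p$-norm of the followers' deviations, $1\le p<\infty$, in the worst case over initial deviations of at most one per follower. For $p=1$ and $p=2$, suppose the error has fallen to a fraction $\varepsilon$ of its initial value at time $t$. We prove that, after any symmetric links are added, the fraction at time $ct$ is at most $\varepsilon^{\tanh c}$. We find the corresponding exponent for every $p$ and show that none of these exponents can be improved. We then show that, for fixed $p$, the largest factor by which added symmetric links can lengthen the settling time of $n$ followers is $(\kappa_p+o(1))\log\log n$, where $\kappa_1=1/2$ and $\kappa_p=p/4$ for $p>1$. In the extremal networks, the added links raise the number of leaders needed to meet an error bound from one to $n^{1-o(1)}$.**

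## I. Introduction

In a leader-follower system, a few leader nodes hold a target state, and each follower moves toward a weighted average of its neighbors. When the system must act by a deadline, the relevant quantity is the convergence error, the distance between the follower states and the target at that time. Clark, Bushnell, and Poovendran [1] studied how this error depends on the leader set. Using random walks, they proved that an upper bound on it is supermodular, and they derived leader selection algorithms, later extended in [2]. In their framework, an additional leader never increases the error bound.

The owner of a network can also add links. For symmetric links, the usual measures of performance suggest that this is equally safe. The grounded Laplacian increases in the semidefinite order, so no eigenvalue decreases and the time integral of the squared error does not increase. The matrix exponential, however, does not preserve this order. At a fixed time, comparing smallest eigenvalues loses a factor of $n$, the number of followers, in the squared error. To the best of our knowledge, the effect of added links on the convergence error has not been determined.

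In this paper, we show that added links can increase the error, a form of Braess's paradox [3], and we find the extent of the increase. Throughout, the original and the added weights are symmetric, $1\le p<\infty$ is fixed, and the error is the worst case of $\|\cdot\|_p^p$ over initial deviations of at most one per follower. First, we bound the new relative error at time $ct$ by an explicit power of the old relative error at time $t$. The exponent is independent of $n$ and is best possible. For $c=1$ and $p\in\{1,2\}$, it equals $\tanh 1\approx0.762$. Second, we show that the worst-case growth factor of the settling time is of order $\log\log n$, and we find the leading constant. Third, we show that in the worst case this delay persists when the leaders are selected anew, even with $n^{1-o(1)}$ of them in place of one.

Braess-type effects are known for the normalized spectral gap [4] and for Kemeny's constant [5]. There, a new edge changes the stationary distribution of the walk, whereas here that distribution stays uniform. The closest results concern mixing from a worst-case starting state. The logarithmic Sobolev constant [6] and the spectral profile [7] determine the uniform mixing time up to a doubly logarithmic factor. Hermon [8] showed that bounded changes of the weights can produce such a factor, following work of Ding and Peres [9] on total variation. We study instead the entire tail of an absorption time from a uniform start.

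Our upper bounds use Gross's differentiation argument [10], run with a decreasing exponent. The passage from a Hardy-type inequality to a logarithmic Sobolev inequality is in the spirit of Davies and Simon [11], and Hardy inequalities were used to bound heat content on manifolds in [12].

Section II describes the model and the tools we need. Section III proves the upper bounds. Section IV constructs networks that attain them and treats leader selection. Section V contains concluding remarks.

## II. System Model and Background

This section defines the error and the settling time, and then collects two facts about symmetric Markov semigroups. All logarithms are natural.

### A. Network Model

A network consists of a finite node set $V$ and weights $W_{ij}=W_{ji}\ge0$. The links are the pairs of positive weight, and they form a connected graph. The nodes of a nonempty leader set $S$ hold the state $x^*$. Each of the $n=|V\setminus S|$ followers obeys

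$$\dot x_i(t)=\sum_{j\in V}W_{ij}(x_j(t)-x_i(t)).$$

Vectors are indexed by the followers and extended by zero on $S$. Functions of vectors and inequalities between vectors are entrywise. The grounded Laplacian $L$ is given by $(Lf)_i=\sum_{j\in V}W_{ij}(f_i-f_j)$, so that

$$f^TLg=\sum_{\{i,j\}\subseteq V}W_{ij}(f_i-f_j)(g_i-g_j).\qquad(1)$$

The deviations from $x^*$ evolve under $P_t=e^{-tL}$, a symmetric nonnegative matrix with row sums at most one. Let $h(t)=P_t\mathbf 1$. Then $h_i(t)\in(0,1]$ is the probability that a random walk with jump rates $W$, started at $i$, has not reached $S$ by time $t$. It is nonincreasing in $t$ and in $S$.

*Definition 1:* For $1\le p<\infty$, the worst-case convergence error is

$$E_p(t,S)\triangleq\max_{\|\mathbf x(0)-x^*\mathbf 1\|_\infty\le1}\|\mathbf x(t)-x^*\mathbf 1\|_p^p=\sum_i h_i(t)^p.$$

We write $E_p(t)$ when $S$ is fixed. For $0<\alpha<n$, the settling time is $T_p(\alpha)\triangleq\min\{t:E_p(t)\le\alpha\}$.

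Note that $E_p(0)=n$ and, by symmetry of $P_t$,

$$E_1(2t)=E_2(t).\qquad(2)$$

The objective of [1], [2] is $\hat\epsilon_t^p(S)=\sum_i\big(h_i(t)^p+\sum_j(P_t)_{ij}^p\big)$. It satisfies

$$E_p(t)\le\hat\epsilon_t^p\le2E_p(t),\qquad\hat\epsilon_t^1=2E_1(t),\qquad\hat\epsilon_t^2=E_2(t)+\operatorname{tr}e^{-2tL}.\qquad(3)$$

*Definition 2:* An *enhancement* of $W$ is a symmetric weight matrix $W'$ on the same nodes with $W'_{ij}\ge W_{ij}$ for all $i,j$. Primed symbols refer to $W'$.

By (1), $f^TL'f\ge f^TLf$ for every $f$.

### B. Background – Symmetric Markov Semigroups

For $r>1$ and $a,b\ge0$, the Cauchy–Schwarz inequality applied to $\int_b^a x^{r/2-1}dx$ gives

$$(a^{r-1}-b^{r-1})(a-b)\ge\frac{4(r-1)}{r^2}(a^{r/2}-b^{r/2})^2.$$

Summing over links yields the Stroock–Varopoulos inequality: for $u\ge0$,

$$(u^{r-1})^TLu\ge\frac{4(r-1)}{r^2}(u^{r/2})^TLu^{r/2}.\qquad(4)$$

For $1<p<\infty$, put $\nu=\frac12\max\{p,\frac p{p-1}\}$. A theorem of Stein [13, Ch. III] states that a symmetric semigroup which contracts every $\ell^r$-norm also contracts the $\ell^p$-norm at complex times in a sector (see [14] for a larger sector). In our setting,

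$$\|e^{-zL}u\|_p\le\|u\|_p\quad\text{for }|\arg z|<\frac{\pi}{2\nu}.\qquad(5)$$

We need the following consequence, which is proved in Section VI.

*Lemma 1:* For $1<p<\infty$, $\tau>0$, and every real vector $u$, we have $\|(I+\tau L)P_{\nu\tau}u\|_p\le\|u\|_p$.

## III. Bounds on the Effect of Added Links

We compare the errors of $W$ and $W'$ through a third quantity, $Z$, which is monotone in the weights. We first show that $Z$ is a lower bound on the error. We then bound the error at later times in terms of $Z$.

### A. Construction of a Monotone Metric

For $\tau>0$, with $0\log0=0$, define

$$Z(\tau)\triangleq\max_{f\in\mathbb R^n}\Big\{\sum_if_i^2(1-\log f_i^2)-\tau f^TLf\Big\}.\qquad(6)$$

The maximum exists because the objective is continuous and tends to $-\infty$ as $\|f\|\to\infty$. An upper bound on $Z(\tau)$ is an inequality of logarithmic Sobolev type, with the entropy entering with the opposite of its usual sign.

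*Lemma 2:* For every enhancement, $1\le p<\infty$, and $t>0$, we have $Z'(pt)\le Z(pt)\le E_p(t)$.

*Proof:* The first inequality follows from $f^TL'f\ge f^TLf$. For the second, we use the standard ground-state identity, which underlies the variational formula of [15]. For $u>0$,

$$f^TLf-\sum_if_i^2\frac{(Lu)_i}{u_i}=\sum_{\{i,j\}\subseteq V\setminus S}W_{ij}u_iu_j\Big(\frac{f_i}{u_i}-\frac{f_j}{u_j}\Big)^2\ge0.$$

Take $u=h(s)$, so that $(Lu)_i/u_i=-\frac d{ds}\log h_i(s)$. Integrating over $0\le s\le t$ gives

$$\sum_if_i^2\log\frac1{h_i(t)}\le t\,f^TLf.\qquad(7)$$

For $x\ge0$ and $y>0$, we have $x(1-\log x)\le y+x\log(1/y)$. Apply this with $x=f_i^2$ and $y=h_i(t)^p$, sum over $i$, and use (7). ■

### B. Connection to Hypercontractivity

The next lemma turns a bound on $Z'$ into a bound on the dynamics of the enhanced network.

*Lemma 3:* Let $A\ge Z'(\tau)$, let $1<r_1<r_0<\infty$, and put $s_1=\frac\tau4\log\frac{r_0-1}{r_1-1}$. If $g>0$ and $\|g\|_{r_0}^{r_0}\le A$, then $\|P'_{s_1}g\|_{r_1}^{r_1}\le A$.

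*Proof:* Let $r(s)=1+(r_0-1)e^{-4s/\tau}$, so that $\dot r=-4(r-1)/\tau<0$ and $r(s_1)=r_1$. Write $u=P'_sg$, $f=u^{r/2}$, and $Y=\sum_iu_i^r=\sum_if_i^2$. Then

$$\begin{aligned}
\dot Y&=\frac{\dot r}r\sum_if_i^2\log f_i^2-r\,(u^{r-1})^TL'u\\
&\le\frac{\dot r}r\Big(\sum_if_i^2\log f_i^2+\tau f^TL'f\Big)&&(8)\\
&\le\frac{\dot r}r\,(Y-A).&&(9)
\end{aligned}$$

Here (8) uses (4), and (9) uses (6) and $\dot r<0$. Hence $(Y-A)/r$ is nonincreasing. It is nonpositive at $s=0$, and therefore also at $s=s_1$. ■

We now define the exponent. Write $\operatorname{logit}\theta=\log\frac\theta{1-\theta}$. For $c>0$, let $0<\theta_0<\theta_1<1$ solve

$$\theta_1=\min\Big\{\frac1p,\,1-\theta_0\Big\},\qquad\operatorname{logit}\theta_1-\operatorname{logit}\theta_0=\frac{4c}p.\qquad(10)$$

There is exactly one solution, since the difference of logits decreases continuously from $\infty$ to $0$ as $\theta_0$ runs from $0$ to $\min\{1/2,1/p\}$. Set

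$$\gamma_p(c)\triangleq p(\theta_1-\theta_0)=\begin{cases}p\tanh(c/p),&p\le1+e^{-2c/p},\\[4pt]1-\dfrac p{1+(p-1)e^{4c/p}},&\text{otherwise.}\end{cases}$$

This function is continuous, takes values in $(0,1)$, and satisfies $\gamma_1(c)=\gamma_2(c)=\tanh c$.

*Theorem 1:* For every symmetric network, leader set, and enhancement, and all $1\le p<\infty$ and $c,t>0$,

$$\frac{E'_p(ct)}n\le\left(\frac{E_p(t)}n\right)^{\gamma_p(c)}.\qquad(11)$$

*Proof:* Let $\varepsilon=E_p(t)/n$. By Lemma 2, we may apply Lemma 3 with

$$\tau=pt,\quad A=n\varepsilon,\quad r_0=1/\theta_0,\quad r_1=1/\theta_1,\quad g=\varepsilon^{\theta_0}\mathbf 1.$$

By (10), $s_1=ct$. The conclusion of Lemma 3 reads

$$\Big(\frac1n\sum_ih_i'(ct)^{r_1}\Big)^{1/r_1}\le\varepsilon^{\theta_1-\theta_0}.$$

Since $r_1\ge p$, the power mean inequality gives (11). ■

The proof of Lemma 3 uses $L'$ one instant at a time. Theorem 1 therefore also holds when the added weights are piecewise constant in time.

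The theorem fails for arbitrary one-way links. Consider a star centered at the leader, with one very light link and $n-1$ very heavy ones, so that $E_p(1)$ is close to $1$. If much heavier one-way links make every other follower track the lightly attached one, the error at time $1$ becomes close to $n$.

### C. Bound on the Settling Time

Since $\gamma_p(c)<1$, Theorem 1 does not show that the enhanced network ever reaches the error of the original one. The following theorem gives a time by which it does. Define

$$c_p(n)\triangleq\frac p4\log\Big(1+\frac{4\log(en)}{p-1}\Big)+\frac{p\log2}2+p\nu\qquad(p>1),$$

and $c_1(n)\triangleq c_2(n)$. For fixed $p$, we have $c_p(n)=\kappa_p\log\log n+O(1)$, where

$$\kappa_1=\frac12,\qquad\kappa_p=\frac p4\quad(p>1).$$

*Theorem 2:* For every symmetric network, leader set, and time-invariant enhancement, and all $1\le p<\infty$ and $t>0$,

$$E'_p\big(c_p(n)\,t\big)\le E_p(t).$$

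Consequently, $T'_p(\alpha)\le c_p(n)T_p(\alpha)$ for every $0<\alpha<n$.

The idea is to start Lemma 3 from a small power of the maximizer in (6), instead of from a constant vector. After a short time, this power dominates $h'$ up to a constant factor. Lemma 1 then removes that factor at the cost of a further short wait.

*Proof of Theorem 2:* By (2), the case $p=1$ follows from the case $p=2$. Assume $p>1$, put $\tau=pt$, and let $f$ attain $Z'(\tau)$.

Replacing $f$ by $\min\{|f|,1\}$ does not decrease the objective, so we may assume $0\le f\le1$. If $f_i=0$, then raising $f_i$ to a small $\eta>0$ gains at least $\eta^2(\log\eta^{-2}-\tau L'_{ii})>0$. Hence $f>0$. Setting the gradient to zero gives

$$\tau L'f=2f\log(1/f),\qquad\text{and so}\qquad Z'(\tau)=\sum_if_i^2.\qquad(12)$$

For $0<\theta\le1$, concavity gives $f_i^\theta-f_j^\theta\ge\theta f_i^{\theta-1}(f_i-f_j)$ for every follower $i$ and every $j\in V$. Together with (12), this yields

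$$\tau L'f^\theta\ge2f^\theta\log(1/f^\theta).\qquad(13)$$

Let $s_0=\frac\tau2\log2$. For $0\le s\le s_0$, let $v(s)=f^{\theta(s)}$ with $\theta(s)=\frac12e^{2s/\tau}$. By (13), $\dot v+L'v\ge0$. Thus $P'_{s_0-s}v(s)$ is nondecreasing in $s$, and $P'_{s_0}f^{1/2}\le f$. Since $P'_{s_0}$ is nonnegative and symmetric,

$$(P'_{s_0})_{ij}\le f_if_j^{-1/2}\qquad\text{and}\qquad(P'_{s_0})_{ij}\le f_jf_i^{-1/2}.$$

Multiplying the square of the first bound by the second gives $(P'_{s_0})_{ij}\le f_i^{1/2}$. Therefore $h'(s_0)\le nf^{1/2}$.

Now put $r_0=p+4\log(en)$ and $g=f^{2/r_0}$. Since $h'(s_0)\le1$ and $r_0\ge4\log(en)$,

$$h'(s_0)\le h'(s_0)^{4/r_0}\le n^{4/r_0}g\le eg.$$

For $y\ge0$, we have $\min\{e,e^y\}\le1+2y$. Hence

$$h'(s_0)\le\min\{eg,1\}\le g+2g\log(1/g)\le(I+\tau L')g,\qquad(14)$$

where the last step is (13).

By (12), $\|g\|_{r_0}^{r_0}=Z'(\tau)$. Lemma 3 with $r_1=p$ gives $\|P'_{s_1}g\|_p^p\le Z'(\tau)$ for $s_1=\frac\tau4\log\frac{r_0-1}{p-1}$. Applying the nonnegative matrix $P'_{s_1+\nu\tau}$ to (14) gives

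$$0\le h'(s_0+s_1+\nu\tau)\le(I+\tau L')P'_{\nu\tau}P'_{s_1}g.$$

Lemmas 1 and 2 now imply $E'_p(s_0+s_1+\nu\tau)\le Z'(\tau)\le E_p(t)$. Finally, $s_0+s_1+\nu\tau=c_p(n)t$. ■

For $p=1$, both theorems are statements about hitting times. Let $H$ be the time at which a walk from a uniformly random follower reaches $S$. Then $\Pr(H'>ct)\le\Pr(H>t)^{\tanh c}$, and $H'$ is stochastically dominated by $c_1(n)H$.

## IV. Worst-Case Study

We show that one family of networks attains both the exponent in Theorem 1 and the leading constant in Theorem 2. The original network consists of short chains of node classes, each draining into the leader, with larger classes updating faster. The enhancement joins the chains end to end. A walk can then travel between the large fast classes and the small slow ones before it is absorbed.

### A. Construction of the Networks

Fix $p$ and a rational $\beta>1$ with denominator $d$. Implied constants may depend on $p$ and $\beta$. For an integer $J$, let $K=J!\,d^J$. There is one leader, labeled $0$, and the followers form classes $V_1,\dots,V_J$ with $|V_j|=K\beta^j/j$. Thus

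$$\beta^J/J\le n/K\le J\beta^J,\qquad\log\log n=(1+o(1))\log J.\qquad(15)$$

We use two operations.

- To *join* $V_j$ to $V_{j+1}$ is to link every pair in $V_j\times V_{j+1}$ with weight $j(j+1)/(K\beta^j)$. Each node of $V_j$ then has total weight $\beta j$ toward $V_{j+1}$, and each node of $V_{j+1}$ has total weight $j+1$ toward $V_j$.
- To *drain* $V_j$ is to link each of its nodes to the leader with weight $\beta j$.

For an offset $\xi\in[0,1)$, let

$$D=\{\lfloor\beta^{i+\xi}\rfloor:i=0,1,2,\dots\}\cap\{1,\dots,J-1\}.$$

In both $W$ and $W'$, the classes with $j\in D\cup\{J\}$ are drained. In $W$, the class $V_j$ is joined to $V_{j+1}$ for each $j<J$ outside $D$. In $W'$, it is joined to $V_{j+1}$ for every $j<J$.

In both networks, the class index of the random walk is a Markov chain. We write $h_j$ and $h'_j$ for the common values of $h$ and $h'$ on $V_j$. Finally, put

$$\sigma=(\sqrt\beta-1)^2,\qquad t_\beta=\frac{(1+p(\beta-1))\log\beta}{p\sigma},\qquad\omega_\beta=\frac4{p(\beta-1)t_\beta}.$$

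Note that $\omega_\beta\to1$ as $\beta\downarrow1$.

*Lemma 4:* For every $J$ and $\xi$, we have $E_p(t_\beta)\le KJ$.

*Proof:* Let $V_a,\dots,V_b$ be a maximal chain of joined classes in $W$. Some number $\beta^{i+\xi}$ lies in $[a,\beta a)$, so $b\le\beta a$.

Let $u_j=\beta^{(b-j)/2}\ge1$ on this chain. For $a<j<b$,

$$(Lu)_j=\beta j(u_j-u_{j+1})+j(u_j-u_{j-1})=\sigma ju_j.$$

At $j=a$, the second term, which is negative, is absent. At $j=b$, the value $u_{j+1}$ is replaced by zero. Thus $Lu\ge\sigma au$ on the whole chain, and $h_j(t)\le u_je^{-\sigma at}$.

Since

$$j+\frac{p(b-j)}2\le a+p(b-a)\le a\big(1+p(\beta-1)\big),$$

we obtain $\beta^jh_j(t_\beta)^p\le1$. Each class therefore contributes at most $K$ to the error. ■

### B. Connection to Branching Processes

In $W'$, the class index moves like the size of a branching population, apart from the drains and the two end classes. This gives a lower bound on the error. Define

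$$z(\theta)=1-\theta+\frac\theta\beta,\qquad\Gamma(\theta)=\frac{z(\theta)}{\theta(1-\theta)}=\frac1\theta+\frac1{\beta(1-\theta)}.$$

*Lemma 5:* Let $M$ be sufficiently large in terms of $p$ and $\beta$. Let $c>0$ be such that the solution of (10) has $\theta_0\ge e^{-\sqrt M}$. Put $J=\lceil\beta M\Gamma(\theta_0)\rceil$ and $T=\omega_\beta ct_\beta$. Then for some offset $\xi$,

$$E'_p(T)\ge K\beta^{(1-\gamma_p(c))J/\beta^3}\ge K\beta^{M/\beta^3}.\qquad(16)$$

*Proof:* Write $\gamma=\gamma_p(c)$, and write $z_i=z(\theta_i)$ and $\Gamma_i=\Gamma(\theta_i)$ for $i=0,1$. The function $\Gamma$ is convex, and $\theta_0<1/2$ gives

$$\Gamma_0/\beta\le\Gamma(1-\theta_0)\le\Gamma_0.\qquad(17)$$

Hence $1\le\Gamma\le\Gamma_0$ on $[\theta_0,\theta_1]$. By (10), $(\beta-1)T=4c/p\le2\sqrt M$. Thus both $T$ and $\log J$ are $O(\sqrt M)$.

Let $X$ be the process on the nonnegative integers that jumps from $j$ to $j+1$ at rate $\beta j$ and to $j-1$ at rate $j$. Start it at $m=\lceil M\Gamma_1\rceil$. On $\{2,\dots,J-1\}$, the class index in $W'$ has the same jump rates, and it is absorbed at rate $\beta j$ when $j\in D$. So for any event $\mathcal G$ on which $X$ stays in this range during $[0,T]$,

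$$h'_m(T)\ge\mathbf E\big[e^{-R}\,\mathbb 1_{\mathcal G}\big],\qquad R=\int_0^T\beta X_s\mathbb 1\{X_s\in D\}\,ds.\qquad(18)$$

We estimate (18) by a change of measure. Let $\theta(s)$ solve $\dot\theta=(\beta-1)\theta(1-\theta)$ with $\theta(0)=\theta_0$. By (10), $\theta(T)=\theta_1$. The function $y_s=z(\theta(T-s))$ lies in $(1/\beta,1)$ and satisfies $\dot y=(1-y)(\beta y-1)$. Equivalently,

$$\frac{\dot y}y+\beta(y-1)+\Big(\frac1y-1\Big)=0,$$

so $y_s^{X_s}$ is a bounded martingale.

Let $Q$ be the probability measure with density $z_0^{X_T}/z_1^m$. Under this Doob transform, $X$ jumps up at rate $\beta y_sX_s$ and down at rate $X_s/y_s$. Its mean $\mu_s$ solves $\dot\mu=(\beta y-1/y)\mu$. Differentiation shows that $y/((1-y)(\beta y-1))$ solves the same equation, and this function is proportional to $\Gamma(\theta(T-s))$. Therefore

$$\mu_s=\frac m{\Gamma_1}\Gamma(\theta(T-s)),\qquad M\le\mu_s\le(M+1)\Gamma_0,\qquad\mu_T\ge M\Gamma_0.$$

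Under $Q$, the process $X_s/\mu_s$ is a martingale whose variance at time $T$ is

$$\int_0^T\frac{\beta y_s+1/y_s}{\mu_s}\,ds\le\frac{2\beta T}M=O(M^{-1/2}).$$

Let $\zeta=M^{-1/8}$, and let $\mathcal G$ be the event that $|X_s/\mu_s-1|\le\zeta$ for all $s\le T$. Doob's inequality gives $Q(\mathcal G)\ge3/4$ for large $M$. On $\mathcal G$, we have $2\le X_s<J$, as (18) requires.

The measure $Q$ does not depend on $\xi$. For $\xi$ uniform in $[0,1)$ and $j\ge1$,

$$\Pr(j\in D)\le\frac{\log(1+1/j)}{\log\beta}\le\frac1{j\log\beta}.$$

Hence some $\xi$ satisfies $\mathbf E_QR\le\beta T/\log\beta$. Fix this $\xi$. By Markov's inequality, the event $\mathcal G\cap\{R\le2\beta T/\log\beta\}$ has $Q$-probability at least $1/4$. Then (18) yields

$$h'_m(T)\ge\mathbf E_Q\big[z_1^mz_0^{-X_T}e^{-R}\mathbb 1_{\mathcal G}\big]\ge e^{-O(\sqrt M)}z_1^mz_0^{-(1-\zeta)M\Gamma_0}.\qquad(19)$$

The arithmetic-geometric mean inequality gives $z_1\ge\beta^{-\theta_1}$. Also, $z_0\le e^{-(1-1/\beta)\theta_0}\le\beta^{-\theta_0/\beta}$. Keeping only the class $V_m$ in the error, and using $p\theta_1\le1$, we obtain from (19)

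$$\begin{aligned}
\log_\beta\frac{E'_p(T)}K&\ge M\Gamma_1(1-p\theta_1)+(1-\zeta)\frac{M\Gamma_0}\beta\,p\theta_0-O(\sqrt M)\\
&\ge(1-\zeta)\frac{M\Gamma_0}\beta(1-\gamma)-O(\sqrt M).&&(20)
\end{aligned}$$

For (20), note that $1-\gamma=(1-p\theta_1)+p\theta_0$. Either $p\theta_1=1$, or else $\theta_1=1-\theta_0$ and (17) applies.

Finally, $\Gamma_0(1-\gamma)\ge\Gamma_0\theta_0\ge1$. The right side of (20) is therefore $(1-o(1))(1-\gamma)J/\beta^2$, uniformly in $c$, and $(1-\gamma)J\ge M$. This proves (16). ■

### C. Sharpness and Leader Selection

Let $B_p(N)$ be the supremum of $T'_p(\alpha)/T_p(\alpha)$ over all symmetric systems with at most $N$ followers, all enhancements, and all $\alpha$.

*Theorem 3:* Fix $1\le p<\infty$.

(i) For every $c>0$ and $\gamma>\gamma_p(c)$, the ratio of $E'_p(ct)/n$ to $(E_p(t)/n)^\gamma$ is unbounded, even over systems with one leader.

(ii) As $N\to\infty$, $B_p(N)=(\kappa_p+o(1))\log\log N$.

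*Proof:* (i) Choose $\bar c>c$ with $\gamma_p(\bar c)<\gamma$. Then choose $\beta$ so close to $1$ that $\omega_\beta\bar c\ge c$ and

$$\bar\gamma\triangleq1-\frac{1-\gamma_p(\bar c)}{\beta^3}<\gamma.$$

Apply Lemma 5 with $\bar c$, and let $M\to\infty$. Since $E'_p$ is nonincreasing, (15), (16), and Lemma 4 give

$$\frac{E'_p(ct_\beta)}n\ge\frac{\beta^{-\bar\gamma J}}J,\qquad\frac{E_p(t_\beta)}n\le J^2\beta^{-J}.$$

The ratio in question is at least $\beta^{(\gamma-\bar\gamma)J}/J^{1+2\gamma}$, which tends to infinity.

(ii) The upper bound is Theorem 2. For the lower bound, let $M$ be a large integer, and choose $c$ so that $\theta_0=e^{-\sqrt M}$. In (10), we have $\theta_1=1/p$ if $p>1$, and $\theta_1=1-\theta_0$ if $p=1$. In both cases, $c=(\kappa_p+o(1))\sqrt M$. Moreover, $\log J$ and $\log\log n$ are both $(1+o(1))\sqrt M$.

Put $\alpha=2KJ$. Lemma 4 gives $T_p(\alpha)\le t_\beta$. Since $\beta^{M/\beta^3}/J\to\infty$, Lemma 5 gives $n\ge E'_p(T)>\alpha$. Hence

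$$\frac{T'_p(\alpha)}{T_p(\alpha)}\ge\frac T{t_\beta}=(\omega_\beta\kappa_p+o(1))\log\log n.\qquad(21)$$

Given $N$, take the largest $M$ for which $n\le N$. Then $\log\log n=(1+o(1))\log\log N$. Letting $N\to\infty$ and then $\beta\downarrow1$ completes the proof. ■

Theorem 3 also holds for unit weights, if several leaders are allowed. Replace each join by a biregular bipartite graph with degrees $d\beta j$ and $d(j+1)$. Use $d\beta J$ leaders, and link each node of a drained class $V_j$ to $d\beta j$ of them. The class index is then the same Markov chain, run $d$ times faster.

So far, the leader set has been held fixed. We now let the owner select leaders after the links are added, as in the minimum-size leader selection problem of [1]. Let $k_p(t,\alpha)$ be the smallest size of a leader set with $E_p(t,S)\le\alpha$, and let $N=|V|$.

*Theorem 4:* Fix $1\le p<\infty$.

(i) For every symmetric network and enhancement, and all $t,\alpha>0$, we have $k'_p(c_p(N)t,\alpha)\le k_p(t,\alpha)$.

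(ii) For every $0<\kappa<\kappa_p$, there is a sequence of symmetric networks with $N\to\infty$, together with enhancements and values of $t$ and $\alpha$, such that

$$k_p(t,\alpha)=1\qquad\text{and}\qquad k'_p(\kappa t\log\log N,\alpha)\ge N^{1-o(1)}.$$

If $E_p$ is replaced by the objective $\hat\epsilon^p$ of [1], then (ii) holds for every $p$, and (i) holds for $p\in\{1,2\}$. For other $p$, (i) holds for $\hat\epsilon^p$ with $2\alpha$ in place of $\alpha$ on the left.

*Proof:* (i) Apply Theorem 2 to an optimal leader set for $W$. The statements about $\hat\epsilon^p$ follow from (3). For $p=2$, we also use $\operatorname{tr}e^{-2ctL'}\le\operatorname{tr}e^{-2tL}$ for $c\ge1$, which holds because no eigenvalue decreases.

(ii) Take the networks in the proof of Theorem 3(ii), with $\omega_\beta\kappa_p>\kappa$, $t=t_\beta$, and $\alpha=2KJ$. By Lemma 4 and (3), the leader $0$ alone meets the bound in $W$ under either objective. By (21), $T\ge\kappa t\log\log N$ for large $M$.

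In $W'$, every node $v\ne0$ has total weight at most $3\beta J$. Consider the probability that the walk visits $v$ by time $T$, before reaching $0$. Since the columns of $P'_s$ sum to at most one, the sum of this probability over all starting nodes is at most

$$1+\int_0^T\sum_{i,j}(P'_s)_{ij}W'_{jv}\,ds\le1+3\beta JT.$$

Let $S$ be any leader set with $|S|\le K/J^3$. The function $x^p$ is $p$-Lipschitz on $[0,1]$, and $T=O(\log J)$. Hence, for large $M$,

$$\begin{aligned}
E'_p(T,S)&\ge E'_p(T,S\cup\{0\})\\
&\ge E'_p(T,\{0\})-p|S|(1+3\beta JT)\\
&\ge K\big(\beta^{M/\beta^3}-1\big)>\alpha.
\end{aligned}$$

More than $K/J^3$ leaders are therefore needed, under either objective. Since $K\ge J!$, (15) gives $K/J^3=N^{1-o(1)}$. ■

## V. Conclusion

We studied how the worst-case convergence error of an undirected leader-follower system responds to added symmetric links. We introduced a metric that is monotone in the weights and used it to show that a relative error of $\varepsilon$ at time $t$ becomes at most $\varepsilon^{\gamma_p(c)}$ at time $ct$. We also showed that, for fixed $p$, the settling time grows by a factor of at most $\kappa_p\log\log n+O(1)$. A family of networks based on a branching process attains both the exponent and the leading constant. In these networks, no selection of a small number of leaders avoids the delay. The networks are very large, and the size of the effect in small or geometric networks remains open.

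## References

[1] A. Clark, L. Bushnell, and R. Poovendran, "Leader selection for minimizing convergence error in leader-follower systems: A supermodular optimization approach," in *Proc. WiOpt*, 2012.

[2] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach," *IEEE Transactions on Automatic Control*, vol. 59, no. 6, 2014. arXiv:1306.4949.

[3] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, pp. 258–268, 1968.

[4] R. Eldan, M.Z. Rácz, and T. Schramm, "Braess's paradox for the spectral gap in random graphs and delocalization of eigenvectors," *Random Structures & Algorithms*, vol. 50, no. 4, pp. 584–611, 2017.

[5] M. Bodirsky, L. Ciardo, and M. Kang, "The Kemeny-Braess paradox in random graphs," arXiv:2610.24143, 2026.

[6] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Annals of Applied Probability*, vol. 6, no. 3, pp. 695–750, 1996.

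[7] G. Kozma, "On the precision of the spectral profile," *ALEA*, vol. 3, pp. 321–329, 2007.

[8] J. Hermon, "On sensitivity of uniform mixing times," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 54, no. 1, pp. 234–248, 2018.

[9] J. Ding and Y. Peres, "Sensitivity of mixing times," *Electronic Communications in Probability*, vol. 18, 2013.

[10] L. Gross, "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, vol. 97, no. 4, pp. 1061–1083, 1975.

[11] E.B. Davies and B. Simon, "Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians," *Journal of Functional Analysis*, vol. 59, pp. 335–395, 1984.

[12] M. van den Berg and P. Gilkey, "Heat content and a Hardy inequality for complete Riemannian manifolds," *Bulletin of the London Mathematical Society*, vol. 36, pp. 577–586, 2004.

[13] E.M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

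[14] V.A. Liskevich and M.A. Perelmuter, "Analyticity of submarkovian semigroups," *Proceedings of the American Mathematical Society*, vol. 123, no. 4, pp. 1097–1104, 1995.

[15] M.D. Donsker and S.R.S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Communications on Pure and Applied Mathematics*, vol. 28, pp. 1–47, 1975.

## VI. Proof of Lemma 1

Let $u$ and $v$ be real vectors with $\|u\|_p=\|v\|_{p/(p-1)}=1$, and put $\varphi(z)=v^Te^{-zL}u$. By (5), the function $\psi=1-\operatorname{Re}\varphi$ is nonnegative and harmonic on the sector $|\arg z|<\pi/(2\nu)$. Therefore $\Psi(w)=\psi(w^{1/\nu})$ is nonnegative and harmonic on the right half-plane.

Harnack's inequality for the half-plane gives $|\frac d{dx}\Psi(x)|\le\Psi(x)/x$ for real $x>0$. By the chain rule,

$$\Big|\frac{d\varphi}{ds}(s)\Big|\le\frac\nu s\big(1-\varphi(s)\big)\qquad(s>0).$$

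At $s=\nu\tau$, this yields

$$v^T(I+\tau L)P_{\nu\tau}u=\varphi(\nu\tau)-\tau\frac{d\varphi}{ds}(\nu\tau)\le1.$$

Taking the supremum over $v$ proves the lemma. ■
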